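\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\epsilon}

\title{The Limits of Robustness to Unbounded Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many recent analyses in non-convex optimization let the curvature grow with the gradient, assuming only that $\|\nabla^2F\|\le\ell(\|\nabla F\|)$ for some nondecreasing $\ell$. The best possible complexity of finding a stationary point has been known only for affine $\ell$. We treat every $\ell$ and find a sharp transition when the initial optimality gap $\Delta$ crosses
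\[
\Delta_*=\int_0^\infty\frac{s\,ds}{\ell(s)}~.
\]
For $\Delta<\Delta_*$, the complexity is dimension-free. We determine it for all randomized first-order algorithms, with exact, finite-variance or heavy-tailed gradients, up to constant factors in the bound and in $\Delta$. For $\Delta>\Delta_*$, every algorithm needs exponentially many queries in the dimension, and the base of the exponential is $\Delta/\Delta_*$ up to a universal factor. We also give one algorithm that attains the dimension-free bound, up to a logarithm, for all $\ell$ at once. It uses neither function values nor any knowledge of $\ell$. In contrast, clipping, Adam and generalized SignSGD can be exponentially slower under their best constant hyperparameters.
\end{abstract}

\section{Introduction}

The gradients of deep learning objectives are rarely Lipschitz with a useful constant. Zhang et al.~\cite{zhang19} proposed to assume instead that $\|\nabla^2F\|\le L_0+L_1\|\nabla F\|$, and used this $(L_0,L_1)$ condition to explain gradient clipping. Crawshaw et al.~\cite{crawshaw22} observed a coordinate-wise form of it in Transformers, and proved that a generalized SignSGD tolerates it without clipping. They closed by asking whether relaxed smoothness makes optimization inherently harder, and suggested looking for a lower bound against all first-order algorithms.

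The assumption has since been widened by Li et al.~\cite{li23} to
\begin{equation}\label{eq:ell}
\|\nabla^2F(x)\|\le\ell(\|\nabla F(x)\|)~,
\end{equation}
with an arbitrary nondecreasing $\ell$. For affine $\ell$, Liang and Luo~\cite{liang26} recently found the optimal complexity. For faster growth, the known non-convex guarantees stop at quadratic $\ell$ unless the gradients are assumed to be bounded~\cite{li23,tyurin25}. To our knowledge, it was open whether this barrier belongs to the algorithms studied or to the problem. How much unbounded smoothness can \emph{any} algorithm withstand, and at what cost?

Our \textbf{first contribution} is the exact boundary. Dimension-free optimization is possible if the initial gap $\Delta$ is below $\Delta_*=\int_0^\infty s\,ds/\ell(s)$. If $\Delta$ is above $\Delta_*$ by any amount, the complexity is exponential in the dimension $d$. This holds at every accuracy, without noise, and for every local oracle. The base of the exponential lies between $\Delta/(75\Delta_*)$ and $\Delta/\Delta_*$ (Theorem~\ref{thm:exp}).

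Our \textbf{second contribution} is the minimax complexity below the boundary (Theorem~\ref{thm:minimax}). One formula covers every continuous nondecreasing $\ell>0$ and every noise moment $p\in(1,2]$. The known results for constant and affine $\ell$ are special cases.

Our \textbf{third contribution} is an algorithm that reaches this complexity, up to a logarithm, from stochastic gradients alone and without knowing $\ell$ (Theorem~\ref{thm:alg}). Clipping and sign updates keep the step bounded when the gradient grows. Our method makes the step \emph{shrink}, so that every oracle call buys about the same decrease of the objective. The difference can be exponential (Proposition~\ref{prop:old}).

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:settings} fixes the model. Section~\ref{sec:theory} states and discusses the results, and Section~\ref{sec:conclusion} lists what remains open. The Appendix contains full proofs.

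\textbf{Notations} Norms are Euclidean unless stated otherwise. Where an argument works for any norm $\|\cdot\|$, gradients are measured in the dual norm $\|\cdot\|_*$ and Hessians in the induced operator norm. A point is $\eps$-stationary if its gradient has norm at most $\eps$. We write $t_+=\max(t,0)$.

\section{Related Works}\label{sec:related}

\textbf{Generalized Smoothness} Under the $(L_0,L_1)$ condition, clipping was analyzed in~\cite{zhang19,zhang20} and sign-type methods in~\cite{crawshaw22}. For subquadratic growth, Li et al.\ proved the convergence of SGD~\cite{li23} and of Adam~\cite{li23adam}. They also showed that gradient descent with a constant step size can be exponentially slow for quadratic $\ell$~\cite{li23}. Tyurin~\cite{tyurin25} covered the quadratic case with a step size computed from $\ell$, and the superquadratic case under a gradient bound. His upper bounds are the closest to ours. The integral $\Delta_*$ itself is classical: it appears in Nagumo's a priori derivative bound for second-order differential equations~\cite{nagumo37}.

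\noindent\textbf{Lower Bounds} The smooth case is due to Carmon et al.~\cite{carmon20} and Arjevani et al.~\cite{arjevani23}, with a heavy-tailed version in~\cite{zhang20heavy}. We use their chain function, random rotation and Bernoulli oracle. Under the $(L_0,L_1)$ condition, lower bounds for particular methods appear in~\cite{zhang19,crawshaw22,crawshaw25}, and the convex problem is treated in~\cite{rudomanov26}. The closest work is that of Liang and Luo~\cite{liang26}, who obtain the case $\rho=1$ of Corollary~\ref{cor:power}. Kornowski and Shamir~\cite{kornowski22} proved an exponential lower bound for approaching stationary points of \emph{nonsmooth} functions. We borrow their idea of attaching a randomly directed channel to a minimizer that is hard to locate. Here the channel must obey~\eqref{eq:ell}, and its depth must come arbitrarily close to $\Delta_*$.

\noindent\textbf{Adapting to Unknown Smoothness} H\"ubler et al.~\cite{hubler24} showed that normalized momentum converges without knowing $(L_0,L_1)$, at a cost exponential in $L_1$, and that a line search avoids this cost in the deterministic setting. Our update is a relative of Polyak's step~\cite{polyak69}. Our sampling rule combines a norm test~\cite{byrd12} with the median trick of~\cite{nemirovski83}. Checking random steps against exact function values, as we do in Theorem~\ref{thm:minimax}, follows~\cite{cartis18}.

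\section{Settings and Preliminaries}\label{sec:settings}

We seek an $\eps$-stationary point of $F:\R^d\to\R$, starting from the origin.

\begin{assumption}\label{asp:gap}
$F$ is twice continuously differentiable, and $F(0)-F^*\le\Delta$, where $F^*=\inf F$.
\end{assumption}
\begin{assumption}\label{asp:ell}
$F$ is \emph{$\ell$-smooth}: \eqref{eq:ell} holds for all $x$, where $\ell:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing.
\end{assumption}
\begin{assumption}\label{asp:noise}
An oracle call at $x$ returns $F(x)$ and a fresh unbiased estimate $\hat g$ of $\nabla F(x)$ with $\E\|\hat g-\nabla F(x)\|^p\le\sigma^p$, where $p\in(1,2]$ and $\sigma\ge0$.
\end{assumption}

Let $q=p/(p-1)$. The von Bahr--Esseen inequality~\cite{bahr65} gives $\E|\sum_iX_i|^p\le2\sum_i\E|X_i|^p$ for independent centered real variables. It extends to Euclidean vectors by projecting on a Gaussian direction. Hence, the mean $\bar g_n$ of $n$ estimates at $x$ satisfies
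\begin{equation}\label{eq:mean}
\E\|\bar g_n-\nabla F(x)\|_*\le2\sigma n^{-1/q}~.
\end{equation}

Fix $\ell,\sigma,p,\eps$. Let $\T_d(\Delta)$ be the least $T$ for which some randomized algorithm, on every instance in $\R^d$ satisfying these assumptions, queries an $\eps$-stationary point within $T$ calls with probability at least $1/2$. The algorithm may know all the parameters. The dimension-free complexity is $\T(\Delta)=\sup_d\T_d(\Delta)$. Define
\[
\varrho(s)=\int_0^s\frac{dt}{\ell(t)},\qquad
\psi(s)=\int_0^s\frac{t\,dt}{\ell(t)},\qquad
\Delta_*=\psi(\infty),\qquad
B(s)=1+\Big(\frac\sigma s\Big)^q~.
\]
The following Nagumo-type bound says that $\psi(s)$ is the least height needed to slow down from slope $s$ to slope zero.

\begin{lemma}\label{lem:nagumo}
In any norm, $\varrho(\|\nabla F(\cdot)\|_*)$ is $1$-Lipschitz, and $\psi(\|\nabla F(x)\|_*)\le F(x)-F^*$ for all $x$. Moreover, $s^2/\ell(s)\le2\psi(s)$. If $\Delta_*<\infty$, then $\varrho(\infty)<\infty$ and $\ell(s)/s^2\to\infty$.
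\end{lemma}

If $\psi(\eps)>\Delta$, the origin is already $\eps$-stationary, so we assume $\psi(\eps)\le\Delta$. Our complexity measure is
\begin{equation}\label{eq:N}
\N(\Delta)=\Delta\cdot\sup\left\{\frac{\ell(s)}{s^2}\,B(s)\ :\ s\ge\eps,\ \psi(s)\le\Delta\right\},
\end{equation}
with $\sup\emptyset=0$. At slope $s$, a safe step gains about $s^2/\ell(s)$ and needs about $B(s)$ samples. Formula~\eqref{eq:N} takes the worst slope that the gap can pay for. By Lemma~\ref{lem:nagumo}, it is finite exactly when $\Delta<\Delta_*$.

\section{A Constant-Decrement Algorithm}\label{sec:theory}

For $m\ne0$, let $v(m)$ be a unit vector with $\langle m,v(m)\rangle=\|m\|_*$. This is $m/\|m\|$ in the Euclidean norm and $\mathrm{sign}(m)$ in the maximum norm. Our step is
\begin{equation}\label{eq:step}
x^+=x-\frac{\gamma\,B(\|m\|_*)}{\|m\|_*}\,v(m)~.
\end{equation}
Without noise, the Euclidean version is simply $x^+=x-\gamma\nabla F(x)/\|\nabla F(x)\|^2$. In Algorithm~\ref{alg}, a \emph{median} of $k$ vectors is one of them that minimizes the radius of a $\|\cdot\|_*$-ball centered at it and containing more than $k/2$ of them.

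\begin{algorithm}[H]
\caption{Constant-Decrement Descent}\label{alg}
\begin{algorithmic}[1]
\State Inputs: $\eps$, $\sigma$, $q$, $\gamma$, $k$
\State $x=0$, $n=1$
\Loop
\State Draw $k$ means of $n$ gradient estimates at $x$, and let $m$ be their median
\State $r_n=48\sigma n^{-1/q}$
\If{$\|m\|_*+r_n\le\eps$} \Return $x$
\ElsIf{$\|m\|_*\ge5r_n$} replace $x$ by $x^+$ from~\eqref{eq:step}, and set $n=1$
\Else{} set $n=2n$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Convergence Analysis}

\begin{theorem}\label{thm:alg}
Under Assumptions~\ref{asp:gap}--\ref{asp:noise}, let $\delta\in(0,1)$, $C_1=2\cdot360^q$, $k=\lceil4\log(T/\delta)\rceil$ and $\gamma=5C_1k\Delta/T$. If the integer $T$ satisfies
\[
T\ge5\cdot2^{q+4}C_1\,k\,\N(\Delta)~,
\]
then, with probability at least $1-\delta$, Algorithm~\ref{alg} returns an $\eps$-stationary point within $T$ oracle calls. If $\sigma=0$, this holds surely with $k=1$. The theorem is valid in any norm for which~\eqref{eq:mean} holds.
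\end{theorem}

The hyperparameters do not involve $\ell$. The stopping test is valid for every $\gamma$, so the budget can also be found by doubling, with summable failure probabilities. The next theorem shows that an algorithm which knows $\ell$ and sees function values can save only the logarithm and constants.

\begin{theorem}\label{thm:minimax}
There are a universal constant $C_0$ and constants $c,C>0$ depending only on $p$ such that, for every $\ell,\sigma,\eps$ and $\Delta\ge\psi(\eps)$,
\[
c\,\N(\Delta/C_0)\ \le\ \T(\Delta)\ \le\ C\,\N(\Delta)~.
\]
The lower bound holds even on functions with $\|\nabla F(0)\|=3\eps$.
\end{theorem}

In particular, for $\Delta\ge C_0\Delta_*$ no dimension-free bound exists, even one that depends on the initial gradient. Our main theorem locates the transition exactly and measures the cost of crossing it. Call an oracle \emph{local} if its answer at $x$ is the same for any two functions that agree near $x$.

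\begin{theorem}\label{thm:exp}
Let $\Delta>\Delta_*$ and $\sigma=0$. There is $b>1$, depending only on $\ell$ and $\Delta$, such that for every $\eps>0$,
\[
\max\left\{b,\ \frac{\Delta}{75\Delta_*}\right\}
\le\liminf_{d\to\infty}\T_d(\Delta)^{1/d}
\le\limsup_{d\to\infty}\T_d(\Delta)^{1/d}
\le\frac{\Delta}{\Delta_*}~.
\]
The lower bound holds for randomized algorithms with any local oracle.
\end{theorem}

\begin{corollary}\label{cor:power}
Let $\ell(s)=L_0+L_1s^\rho$ with $L_0,L_1>0$. If $0\le\rho\le2$ and $\psi(\eps)\le\Delta/C_0$, then
\[
\T(\Delta)=\Theta\left(\left(\frac{L_0\Delta}{\eps^2}+\frac{L_1\Delta}{\eps^{2-\rho}}\right)\left(1+\Big(\frac\sigma\eps\Big)^{\frac p{p-1}}\right)\right).
\]
If $\rho>2$, the complexity is dimension-free for gaps below
\[
\Delta_*=\frac{\pi}{\rho\sin(2\pi/\rho)}\,L_0^{2/\rho-1}L_1^{-2/\rho}
\]
and exponential in $d$ for gaps above it.
\end{corollary}

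Indeed, for $\rho\le2$ the supremum in~\eqref{eq:N} is attained at $s=\eps$, and for $\rho>2$ the value of $\Delta_*$ is a Beta integral. The familiar methods break down well before this boundary.

\begin{proposition}\label{prop:old}
Let $\ell(s)=1+s^2$, $\eps=1$, $\sigma=0$, and let $\Delta$ be large enough. Algorithm~\ref{alg} needs $O(\Delta)$ calls. Gradient descent, clipped and normalized gradient descent, bias-corrected Adam, and the generalized SignSGD of~\cite{crawshaw22} each need at least $e^{\Delta/3}$ iterations on some instance in $\R^2$, for every choice of constant hyperparameters.
\end{proposition}

\textbf{Remark 1} Quadratic growth is not the true boundary. For $\ell(s)=1+s^2\log(1+s)$ we have $\psi(s)=\log\log s+O(1)$ as $s\to\infty$, so $\Delta_*=\infty$. With $\eps=1$ and $\sigma=0$, Theorem~\ref{thm:minimax} gives the dimension-free complexity $e^{\Theta(\Delta)}$ for large $\Delta$.

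\textbf{Remark 2} The coordinate-wise assumptions of~\cite{crawshaw22} bound the Euclidean norm of row $j$ of the Hessian by $L_{0,j}/\sqrt d+L_{1,j}|\partial_jF|$, and coordinate $j$ of the noise by $\sigma_j$. In the maximum norm, they imply~\eqref{eq:ell} with $\ell(s)=\|\boldsymbol{L_0}\|_1+\sqrt d\,\|\boldsymbol{L_1}\|_\infty s$, and~\eqref{eq:mean} with $q=2$ and $\sigma=\|\boldsymbol\sigma\|_1$. The sign version of Algorithm~\ref{alg} therefore reaches $\|\nabla F\|_1\le\eps$ in
\[
\tilde O\left(\Delta\left(\frac{\|\boldsymbol{L_0}\|_1}{\eps^2}+\frac{\sqrt d\,\|\boldsymbol{L_1}\|_\infty}{\eps}\right)\left(1+\frac{\|\boldsymbol\sigma\|_1^2}{\eps^2}\right)\right)
\]
calls. This recovers their leading term without knowing $\boldsymbol{L_0}$ or $\boldsymbol{L_1}$.

\medskip
The proofs rest on four lemmas. The first is a descent lemma for~\eqref{eq:step}, valid in any norm.

\begin{lemma}\label{lem:descent}
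Let $0<\gamma\le2^{-q-4}\Delta/\N(\Delta)$ and $F(x)-F^*\le\Delta$. If $\mu=\|m\|_*\ge\eps/2$ and $\|m-\nabla F(x)\|_*\le\mu/5$, then $F(x^+)\le F(x)-\gamma B(\mu)/2$.
\end{lemma}

The second provides the one-dimensional building block of all our hard instances.

\begin{lemma}[Ramp]\label{lem:ramp}
Let $g>0$ and let $\kappa:[0,g]\to(0,\infty)$ be continuous. There are $\tau>0$ and a convex $C^2$ function $\Lambda$ with $\Lambda=0$ on $(-\infty,-\tau]$, $\Lambda'=g$ on $[0,\infty)$, and $\Lambda''\le\kappa(\Lambda')$. Up to an error that can be made arbitrarily small, uniformly in $a\in[0,g]$, we have $\tau=\int_0^gds/\kappa(s)$, and $\Lambda$ rises by $\int_a^gs\,ds/\kappa(s)$ on the part of $[-\tau,0]$ where $\Lambda'\ge a$.
\end{lemma}

We call $\Lambda$ a $(g,\kappa)$-ramp. The third lemma fits an $\ell$-smooth valley inside a cone.

\begin{lemma}[Valley]\label{lem:valley}
For every $\Delta'>\Delta_*$ there is $\alpha\in(0,\pi/2)$ with the following property. Fix $A\ge1$ and $\eta>0$, and let $M$ be large enough. For every $d\ge2$ and unit vector $u\in\R^d$, there is a convex, $C^2$, $\ell$-smooth function $V$ such that
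\begin{enumerate}
\item[(i)] $V(0)=0$ and $V\ge-\Delta'$;
\item[(ii)] $\|\nabla V\|\le4AM$ and $\|\nabla^2V\|\le\frac34\ell(M/2)$;
\item[(iii)] $V(x)\ge\big(A(\sin(\vartheta-\alpha))_+-1\big)M\|x\|-\eta$, where $\vartheta$ is the angle between $x$ and $u$.
\end{enumerate}
Every $\alpha\in(0,\pi/2)$ with $\sin\alpha\ge75\Delta_*/\Delta'$ has this property.
\end{lemma}

The last one hides the tip of that cone.

\begin{lemma}[Hidden zero]\label{lem:zero}
For all $T\ge1$ and $\omega>0$, there are $\eta\in(0,\omega]$ and a random smooth $\zeta:\R\to\R$ such that $1\le\zeta'\le2$, $|\zeta(0)|\le\omega$, and $|\zeta''|$ is bounded by a deterministic constant. Any algorithm making $T$ local queries to $\zeta$ keeps all of them at distance at least $4\eta$ from the zero of $\zeta$, with probability at least $7/8$.
\end{lemma}

\begin{proof}[Proof sketch of the lower bounds]
A smooth hard instance with slope $g$ may use curvature $\ell(g)$. The difficulty is that it must eventually flatten, and there it may only use curvature close to $\ell(0)$. Scaling down its values reduces slope and curvature by the same factor, which is not enough when $\ell$ is superlinear. For Theorem~\ref{thm:minimax}, we first erase the entire chain while its last coordinate keeps the slope large. What remains is one-dimensional, and a ramp flattens it at cost $O(\psi(g))$. The same device in reverse creates a gentle starting point.

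For Theorem~\ref{thm:exp}, a gap above $\Delta_*$ pays for slowing down from any slope. Since $\ell(M)/M^2\to\infty$, any fixed pattern without critical points becomes $\ell$-smooth once it is compressed enough in space. We use this freedom to build a steep funnel whose center cannot be located in $T$ queries. From that center, a valley leaves in a random direction. All $\eps$-stationary points lie in the valley, and each query meets it with exponentially small probability.
\end{proof}

\section{Conclusion and Limitations}\label{sec:conclusion}

One integral decides how much unbounded smoothness an algorithm can withstand. Below $\Delta_*$, the cost is set by the worst reachable slope, and a method that ignores $\ell$ is nearly optimal. Above $\Delta_*$, finding a stationary point suffers from the curse of dimensionality. A dimension-free explanation of training in that regime must use more structure than a bound on the Hessian in terms of the gradient.

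\noindent\textbf{Limitations} First, we do not identify the exact base in Theorem~\ref{thm:exp}. At $\Delta=\Delta_*$, our proof shows only that the complexity is subexponential in $d$. Second, the exponential instances have a very large initial gradient. From a gentle start, we prove only that no dimension-free bound exists when $\Delta\ge C_0\Delta_*$. Third, the factor $C_0$ matters when $\N$ grows rapidly, as in Remark~1, and we do not know whether the logarithm in Theorem~\ref{thm:alg} can be avoided without function values. Fourth, our lower bounds are Euclidean, and their noise obeys a moment bound rather than an almost sure bound. Finally, the constants are not optimized and we have not tested the algorithm empirically.

\appendix
\section{Appendix}

Throughout, $S$ is a fixed smooth step: $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, $0\le S'\le2$, and $S(t)+S(1-t)=1$.

\subsection{Properties of Assumption~\ref{asp:ell}}

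\begin{proof}[Proof of Lemma~\ref{lem:nagumo}]
Along a unit-speed segment, $\|\nabla F\|_*$ is Lipschitz, and its derivative is almost everywhere at most $\ell(\|\nabla F\|_*)$ in absolute value. This gives the first claim.

Let $g=\|\nabla F(x)\|_*>0$. Take $n$ steps of length $\varrho(g)/n$ from $x$, each in the direction $-v(\nabla F)$. After $i$ steps, the gradient norm is at least $\varrho^{-1}((1-i/n)\varrho(g))$. The steps stay in a compact ball, where the Hessian is bounded, so the Taylor remainders sum to $O(1/n)$. Letting $n\to\infty$ gives
\[
F(x)-F^*\ge\int_0^{\varrho(g)}\varrho^{-1}(t)\,dt=\psi(g)~.
\]
Since $\ell$ is nondecreasing, $\psi(s)\ge s^2/(2\ell(s))$ and $\psi(s)-\psi(s/2)\ge3s^2/(8\ell(s))$. If $\Delta_*<\infty$, the last difference tends to zero, and $\varrho(\infty)\le\varrho(1)+\Delta_*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $G=\psi^{-1}(\Delta)$ and $s=\min(2\mu,G)\in[\eps,G]$. Since $s\le2\mu$, we have $B(\mu)\le2^qB(s)$. The step length $t=\gamma B(\mu)/\mu$ therefore satisfies
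\[
t\,\ell(s)\le\frac{2^q\gamma}{\mu}\,\frac{\N(\Delta)}{\Delta}\,s^2\le\frac\mu4~.
\]
Consider the longest initial part of the segment from $x$ to $x^+$ on which $\|\nabla F-\nabla F(x)\|_*\le0.3\mu$. There, $\|\nabla F-m\|_*\le\mu/2$, so $F$ decreases at rate at least $\mu/2$ and $\|\nabla F\|_*\le2\mu$. As $F$ decreases, Lemma~\ref{lem:nagumo} also gives $\|\nabla F\|_*\le G$. The Hessian norm is thus at most $\ell(s)$, and the gradient changes by at most $\mu/4<0.3\mu$. By continuity, this part is the whole segment, and the decrease is at least $t\mu/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ramp}]
Let $\kappa_n(s)=\min\{\kappa(s),n\sqrt s,n\sqrt{g-s}\}$ and $\tau=\int_0^gds/\kappa_n(s)<\infty$. On $[-\tau,0]$, define $\Lambda'$ as the inverse of $a\mapsto-\int_a^gds/\kappa_n(s)$, and extend it by constants. Then $\Lambda''=\kappa_n(\Lambda')$, which vanishes at both ends, so $\Lambda\in C^2$. The rise in question equals $\int_a^gs\,ds/\kappa_n(s)$. Finally, $1/\kappa_n\to1/\kappa$ in $L^1[0,g]$ by dominated convergence.
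\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:minimax}}

Fix $g\ge\eps$ with $\psi(g)\le\Delta$. We construct instances with gap at most $C_0\Delta$ that require $c\Delta\ell(g)B(g)/g^2$ calls. Taking the supremum over $g$ and replacing $\Delta$ by $\Delta/C_0$ then proves the claim.

The chain of~\cite{carmon20} is
\[
\bar f(y)=-\Phi(y_1)+\sum_{i=2}^N\big[\Psi(-y_{i-1})\Phi(-y_i)-\Psi(y_{i-1})\Phi(y_i)\big],
\]
where $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$, and $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise. For a large universal constant $K$, put
\[
\lambda=Kg/\ell(g),\qquad N=\lceil\Delta/(g\lambda)\rceil,\qquad\phi(y)=2g\lambda\,\bar f(y/\lambda)~.
\]
Lemma~\ref{lem:nagumo} gives $g\lambda N\le(1+2K)\Delta$. Let $j(y)=1+\max\{i:|y_i|>\lambda/2\}$, with $\max\emptyset=0$. After scaling, \cite[Lemma~2]{arjevani23} states that
\begin{itemize}
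\item $\|\nabla\phi\|_\infty\le46g$ and $\|\nabla^2\phi\|\le304g/\lambda$;
\item $\partial_i\phi(y)=0$ for $i>j(y)$;
\item $\|\nabla\phi(y)\|_\infty\ge2g$ if $|y_N|<\lambda$.
\end{itemize}
Directly from the formula, $|\phi|\le24g\lambda N$, every $\partial_i\phi$ is nonpositive, and every $y_i\partial_i\phi(y)$ is bounded. Below, the constants in $O(g/\lambda)$ do not depend on $K$, while those in $O(\Delta)$ may.

\paragraph{Step 1: the exit.}
Let $\ell_g(s)=\ell(\min(s,g))$. Take a $(3g,\ell_g/4)$-ramp $\Lambda$ and put $b(t)=\Lambda'(-t)$. Then $b=3g$ on $(-\infty,0]$, $b$ decreases to zero on a bounded interval, $|b'|\le\ell_g(b)/4$, and $\int_0^\infty b\le37\Delta$. With $Q=100\lambda N$, define
\[
f_0(y)=\Big(1-S\Big(\frac{|y_N|-\lambda}Q\Big)\Big)\phi(y)-\int_0^{y_N}S\Big(\frac{2|t|}\lambda-1\Big)\,b(|t|-\lambda-Q)\,dt~.
\]
If $|y_N|<\lambda$, the cutoff equals one and both terms have nonpositive partial derivatives, so $\|\nabla f_0\|\ge2g$. If $\lambda\le|y_N|\le\lambda+Q$, then $\partial_Nf_0\le2|\phi|/Q-3g\le-2g$. In both regions,
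\[
\|\nabla^2f_0\|=O\Big(\frac g\lambda+\frac{g\sqrt N}Q+\frac{g\lambda N}{Q^2}\Big)=O(g/\lambda)~,
\]
which is at most $\ell(g)/4$ for large $K$. If $|y_N|\ge\lambda+Q$, only the ramp remains. So, everywhere,
\[
\|\nabla^2f_0\|\le\ell_g(\|\nabla f_0\|)/4,\qquad\|\nabla f_0\|\le50g\sqrt N,\qquad|f_0|=O(\Delta)~.
\]

\paragraph{Step 2: the entrance.}
Let $Q'=Q+2\sup|f_0|/g$. Add a coordinate $y_0$, and set
\[
f(y_0,y)=S(y_0/Q')f_0(y)+a(y_0),\qquad
a'(t)=-b\big(\mathrm{dist}(t,[0,Q'])\big)-2\eps\big(1-S(t/Q')\big)~.
\]
For $y_0\le0$, we have $f=a(y_0)$ and $|a'|\ge2\eps$. For $0\le y_0\le Q'$, we have $\partial_0f\le-2g$ and $\|\nabla^2f\|\le\ell(g)/4+O(g/\lambda)$. For $y_0\ge Q'$, we have $f=f_0+a$, whose Hessian is block diagonal. In all three regions, for large $K$,
\begin{equation}\label{eq:f}
\|\nabla^2f\|\le\ell_g(\|\nabla f\|)/2,\qquad\text{and}\qquad\|\nabla f\|\ge2\eps\ \text{ whenever }|y_N|\le\lambda/2~.
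\end{equation}
If $j=j(y)\le N$, then $|\partial_jf|\le46g$ and $\partial_if=0$ for $i>j$.

Start at $(-t_0,0)$, where $b(t_0)=\eps$. The gradient norm there is $3\eps$. Since $b\ge\eps$ on $[0,t_0]$, the gap is at most $4\int_0^\infty b+5gQ'+\sup|f_0|=O(\Delta)$. Translate $y_0$ so that the start is the origin, and add a constant so that $\inf f=0$. The gradient of $f$ is bounded. Also, $\langle\nabla f(z),z\rangle$ is bounded below: each $z_i\partial_if$ with $i\ge1$ is bounded, and $\partial_0f$ is nonpositive and vanishes for large $z_0$.

\paragraph{Step 3: confinement.}
Let $U=[u_0,\dots,u_N]$ have orthonormal columns in $\R^d$. For large $D$ and $R$, put
\[
F(x)=\chi(x)f(U^\top x)+D\int_0^{\|x\|}S(t/R-1)\,dt,\qquad\chi(x)=1-S(\|x\|/R-2)~.
\]
Then $F\ge0$, and $F(x)=f(U^\top x)$ for $\|x\|\le R$. As $f$ grows at most linearly, the gradient of the first term is bounded independently of $R\ge1$. Fix $D$ so that $\|\nabla F\|\ge2g$ for $\|x\|\ge2R$. For $R\le\|x\|\le2R$, the lower bound on $\langle\nabla f(z),z\rangle$ gives $\|\nabla F\|^2\ge\|\nabla f\|^2-O(1/R)$. Everywhere, $\|\nabla^2F\|\le\|\nabla^2f\|+O(1/R)$. These constants depend on $f$ and $D$, but not on $d$ or $U$.

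Now $\ell_g$ is uniformly continuous and at least $\ell(0)>0$. By~\eqref{eq:f}, we can fix $R$ so that $F$ is $\ell$-smooth, and $\|\nabla F(x)\|>\eps$ whenever $|\langle u_N,x\rangle|\le\lambda/2$ or $\|x\|\ge2R$.

\paragraph{Step 4: the oracle.}
Let $\theta=\min\{1,(2(46g/\sigma)^p)^{1/(p-1)}\}$, with $\theta=1$ if $\sigma=0$. Then $1/\theta\ge cB(g)$. At $x$, let $j=j(\langle u_1,x\rangle,\dots,\langle u_N,x\rangle)$ and draw $\xi\sim\mathrm{Bernoulli}(\theta)$. Return
\[
\hat g=\nabla F(x)+(\xi/\theta-1)\,\chi(x)\,\partial_jf(U^\top x)\,u_j~,
\]
or the exact gradient if $j=N+1$. This is unbiased. It obeys the moment bound because $\E|\xi/\theta-1|^p$ is at most $2\theta^{1-p}$, and is zero when $\theta=1$.

\paragraph{Step 5: hardness.}
Draw $U$ uniformly, and let $T\le N/(8\theta)$. Write $J_t=\xi_1+\dots+\xi_t$. By Markov's inequality, $J_T<N$ with probability at least $7/8$. Condition on such coins and on the randomness of the algorithm.

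Consider a game in which $u_0$ is known, and query $x_t$ reveals $U^\top x_t$ and $u_1,\dots,u_{J_t}$. Call $x_t$ \emph{premature} if $\|x_t\|\le3R$ and $|\langle u_i,x_t\rangle|>\lambda/2$ for some $i>J_{t-1}$. A query that is not premature is not $\eps$-stationary. Its oracle answer is also determined by the information in the game. Indeed, either $\chi$ vanishes near $x_t$, or $j\le J_{t-1}+1$, and the coefficient of $u_j$ cancels unless $\xi_t=1$. It suffices to show that premature queries are unlikely in the game.

Let $P$ project on the span of the queries and the revealed columns. Given the history, the law of $U$ is invariant under orthogonal maps that fix this span pointwise. A query adds at most one unit vector $e$ orthogonal to the span, determined by the history, so $\E\langle e,u_i\rangle^2\le1/(d-T-N-1)$. Revealing $u_j$ adds $e=(u_j-Pu_j)/\|u_j-Pu_j\|$. For $i>j$, orthogonality gives
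\[
|\langle e,u_i\rangle|\le\|Pu_i\|\,\|Pu_j\|\big/\sqrt{1-\|Pu_j\|^2}~.
\]
There are at most $2T$ updates. By induction over them, $\|Pu_i\|\to0$ in probability as $d\to\infty$ for every unrevealed $u_i$, uniformly over strategies. A premature query forces $\|Pu_i\|\ge\lambda/(6R)$. For large $d$, this has probability at most $1/8$.

Thus every algorithm fails with probability at least $3/4$ for some $U$. It follows that $\T(C_0\Delta)\ge N/(8\theta)\ge c\Delta\ell(g)B(g)/g^2$. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}

\begin{proof}[Proof of Lemma~\ref{lem:valley}]
The valley is the sum of a bowl and a wall. Write $\mathsf s=\sin\alpha$ and $\mathsf c=\cos\alpha$. Let $g_1$ be either zero or large, and set
\[
E=\frac{g_1^2}{\ell(g_1)}+\int_{g_1}^\infty\frac{t\,dt}{\ell(t)},\qquad
\tau=13\left(\frac{g_1}{\ell(g_1)}+\int_{g_1}^\infty\frac{dt}{\ell(t)}\right).
\]
Then $g_1\tau\le13E$. We have $E=\Delta_*$ for $g_1=0$, and $E\to0$ as $g_1\to\infty$.

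\emph{The wall.} Let $\kappa(t)=\frac16\ell(\min\{\max(g_1,t/2),M/2\})$, and let $\Lambda$ be an $(AM,\kappa)$-ramp. Split the integrals in Lemma~\ref{lem:ramp} at $2g_1$ and $M$. The parts above $M$ tend to zero, because $M^2/\ell(M/2)\to0$. So, for large $M$, we have $\Lambda(0)\le25E$ and $\Lambda=0$ on $(-\infty,-\tau]$.

Put $z=\langle u,x\rangle$, $r=\|x-zu\|$, $y_\pm=\pm\mathsf cr-\mathsf sz$ and $y_0=-\mathsf sz$. Define
\[
V_1(x)=\Lambda(y_+)+\Lambda(y_-)+\Lambda(y_0)/\mathsf s~.
\]
As a function of $(z,r)$, this is convex, $C^2$ and even in $r$. Hence it is convex and $C^2$ in $x$. Since $y_-\le y_0\le y_+$,
\[
\partial_rV_1-\partial_zV_1=(\mathsf c+\mathsf s)\Lambda'(y_+)+(\mathsf s-\mathsf c)\Lambda'(y_-)+\Lambda'(y_0)\ge\Lambda'(y_+)~.
\]
The Hessian in the $(z,r)$-plane has norm at most $3\kappa(\Lambda'(y_+))$. Its other eigenvalues equal $\mathsf c(\Lambda'(y_+)-\Lambda'(y_-))/r\le2\kappa(\Lambda'(y_+))$. Therefore,
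\begin{equation}\label{eq:wall}
\Lambda'(y_+)/2\le\|\nabla V_1\|\le3AM,\qquad
\|\nabla^2V_1\|\le\tfrac12\ell\big(\min\{\max(g_1,\|\nabla V_1\|),M/2\}\big)~.
\end{equation}

\emph{The bowl.} If $g_1=0$, let $V_0=0$. Otherwise, take a $(g_1,\ell)$-ramp $\Lambda_0$ and translate it so that its curved part is $[0,R_1]$. As $\psi(g_1)<\Delta_*$, we may assume $\Lambda_0(R_1)\le\Delta_*$. Put
\[
x_*=\frac{R_1+\tau}{\mathsf s}\,u,\qquad V_0(x)=\Lambda_0(\|x-x_*\|)~.
\]
At radius $t$, the eigenvalues of $\nabla^2V_0$ are $\Lambda_0''(t)$ and $\Lambda_0'(t)/t$. Both are at most $\ell(\Lambda_0'(t))$. For $t\ge R_1$, they are at most $g_1/R_1\le g_1/\varrho(g_1)\le\ell(g_1)/2$, provided $g_1$ is large.

\emph{The sum.} Let $V=V_0+V_1-V_0(0)-V_1(0)$. If $g_1=0$, it is $\ell$-smooth by~\eqref{eq:wall}. Suppose $g_1>0$. The function $y_+$ is $1$-Lipschitz and equals $-R_1-\tau$ at $x_*$. So $V_1$ vanishes on the ball of radius $R_1$ around $x_*$, and $V$ is $\ell$-smooth there. Outside this ball, $\nabla V_0$ has norm $g_1$ and points along $x-x_*$, while $\langle\nabla V_1,x-x_*\rangle\ge0$ by convexity. Thus $\|\nabla V\|\ge\max(g_1,\|\nabla V_1\|)$, and each of the two Hessians has norm at most $\ell(\|\nabla V\|)/2$. This proves $\ell$-smoothness. Property (ii) follows from~\eqref{eq:wall} for large $M$.

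For (i), note that $V_0,V_1\ge0$ and $V_1(0)\le75E/\mathsf s$. With $g_1=0$, this gives (i) whenever $\mathsf s\ge75\Delta_*/\Delta'$. For $g_1>0$,
\[
V_0(0)+V_1(0)\le\Delta_*+g_1R_1(1/\mathsf s-1)+88E/\mathsf s~.
\]
This is below any given $\Delta'>\Delta_*$ if we first take $g_1$ large and then $\mathsf s$ close to one. Neither choice depends on $A$, $\eta$, $M$ or $d$.

For (iii), take $g_2\ge2g_1$. The rise of $\Lambda$ over $\{y\le0:\Lambda'(y)\ge g_2\}$ is at most $24\int_{g_2/2}^\infty t\,dt/\ell(t)+o(1)$ as $M\to\infty$. Fix $g_2$ so that this is at most $\eta\mathsf s/3$ for large $M$. Then, for all $y$,
\[
\Lambda(y)-\Lambda(0)\ge AM\max(y,0)-g_2|y|-\eta\mathsf s/3~.
\]
Summing the three terms and adding the bowl gives $V(x)\ge AM\max(y_+,0)-(g_1+3g_2)\|x\|-\eta$. Finally, $y_+=\|x\|\sin(\vartheta-\alpha)$, and we may take $M\ge g_1+3g_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
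Let $\omega_k=\omega(128T)^{1-k}$. Draw independent $b_k$ uniformly from $[-\omega_k/8,\omega_k/8]$, and put $a_k=b_1+\dots+b_k$ with $a_0=0$. Define
\[
\zeta(t)=\frac32\left(t-\sum_{k=1}^Tb_k\Big(1-S\Big(\frac{|t-a_{k-1}|}{\omega_k}-1\Big)\Big)\right),\qquad
I_k=[a_k-2\omega_{k+1},\,a_k+2\omega_{k+1}]~.
\]
The $k$-th summand is supported in $I_{k-1}$, equals $b_k$ on $I_k\subset I_{k-1}$, and has derivative at most $1/4$ in absolute value. At each point, at most one summand has a nonzero derivative. Hence $1\le\zeta'\le2$, the zero is $a_T$, and $|\zeta(0)|\le2|a_T|\le\omega$. Also, $|\zeta''|=O(1/\omega_T)$.

Outside $I_k$, the function $\zeta$ depends only on $b_1,\dots,b_k$. If query $i$ misses $I_i$ for all $i<k$, then query $k$ is determined by $b_1,\dots,b_{k-1}$ and the algorithm's randomness. It lands in $I_k$ with probability at most $16\omega_{k+1}/\omega_k=1/(8T)$. So all queries miss $I_T$ with probability at least $7/8$. Take $\eta=\omega_{T+1}/2$.
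\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exp}]
Fix $\Delta'\in(\Delta_*,\Delta)$, an angle $\alpha$ from Lemma~\ref{lem:valley}, and $\alpha'\in(\alpha,\pi/2)$. Choose $A$ so that $A\sin(\vartheta-\alpha)>4$ for all $\vartheta\in[\alpha',\pi]$. For large $d$, let $T=\lfloor(\sin\alpha')^{1-d}/8\rfloor$. Take $\zeta$ and $\eta$ from Lemma~\ref{lem:zero} with $\omega=(\Delta-\Delta')/4$. The number $M>2\eps$ is chosen last.

\emph{The instance.} Define the funnel
\[
W(x)=\big(\zeta(Mx_1)^2+M^2(x_2^2+\dots+x_d^2)\big)^{1/2},
\]
and let $a$ be its unique zero. From $1\le\zeta'\le2$ we get, for $x\ne a$,
\begin{gather*}
M\|x-a\|\le W\le2M\|x-a\|,\qquad\langle\nabla W,x-a\rangle\ge M\|x-a\|/2,\\
\|\nabla W\|\le2M,\qquad\|\nabla^2W\|\le M^2(4/W+\sup|\zeta''|)~.
\end{gather*}
Draw a uniform unit vector $u$ independently of $\zeta$. Let $V$ be its valley, and put $\tilde V(x)=V(x-a)-2\eta$. We take a smoothed minimum of $W$ and $\tilde V$:
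\[
F=W-P(W-\tilde V),\qquad P(t)=\int_{-\infty}^tS\Big(\frac{s+\eta}{2\eta}\Big)ds~.
\]
Then $F=W$ where $\tilde V\ge W+\eta$, and $F=\tilde V$ where $\tilde V\le W-\eta$. The latter holds near $a$, so $F\in C^2$. Moreover, $\min(W,\tilde V)-\eta\le F\le W$, which gives $F(0)-F^*\le\omega+\Delta'+3\eta\le\Delta$.

\emph{Smoothness.} As $\tilde V$ is $\ell$-smooth, we only need to check points where $\tilde V\ge W-\eta$. At such a point, convexity gives
\[
\langle\nabla\tilde V,x-a\rangle\ge\tilde V(x)-\tilde V(a)\ge W+\eta\ge M\|x-a\|+\eta~.
\]
Since $\nabla F$ is a convex combination of $\nabla W$ and $\nabla\tilde V$, we obtain $\|\nabla F\|\ge M/2$. The same display and (ii) give $\|x-a\|\ge\eta/(4AM)$, so $W\ge\eta/(4A)$. Using $P''\le1/\eta$,
\[
\|\nabla^2F\|\le\|\nabla^2\tilde V\|+\|\nabla^2W\|+\|\nabla W-\nabla\tilde V\|^2/\eta\le\tfrac34\ell(M/2)+C'M^2~,
\]
where $C'$ does not depend on $M$. Because $\ell(M/2)/M^2\to\infty$, this is at most $\ell(M/2)$ for large $M$.

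\emph{Hardness.} Run the algorithm on $W$ in place of $F$. These queries are independent of $u$, and each can be answered by one local query to $\zeta$. With probability at least $7/8$, all $T$ of them satisfy $M\|x-a\|\ge4\eta$. A spherical cap of angular radius $\alpha'$ has measure at most $(\sin\alpha')^{d-1}$. So, with probability at least $3/4$, every query in addition has $x-a$ at an angle $\vartheta\ge\alpha'$ from $u$. For these queries, (iii) yields
\[
\tilde V(x)>3M\|x-a\|-3\eta\ge W(x)+\eta~.
\]
Then $F=W$ near every query. The runs on $F$ and $W$ coincide, and all the gradients seen have norm at least $M/2>\eps$.

Hence $\T_d(\Delta)>T$, and $\liminf_d\T_d(\Delta)^{1/d}\ge1/\sin\alpha'>1$. If $\Delta>75\Delta_*$, take $\Delta'$ close to $\Delta$, $\sin\alpha=75\Delta_*/\Delta'$, and $\alpha'$ close to $\alpha$ to get the second bound.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:exp}]
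The argument also covers $\Delta=\Delta_*$. Let $R=\varrho(\infty)$ and $h(x)=R-\varrho(\|\nabla F(x)\|)$, which is $1$-Lipschitz. With the decreasing function $G(t)=\varrho^{-1}(R-t)$, we have $\|\nabla F\|=G(h)$ and $\int_0^RG=\Delta_*$. Fix $0<\theta<\Delta_*/\Delta$, and choose $\tau\in(0,R/2)$ with $\int_\tau^RG>\theta\Delta$. Let $x$ satisfy $F(x)\le F(0)$ and $\|\nabla F(x)\|>\eps$. We show how to decrease $F$ by an amount independent of $x$, $F$ and $d$.

\textbf{Case $h(x)>\tau/2$.} Here $\|\nabla F(x)\|\le G(\tau/2)$. Let $L=\ell(2G(\tau/2))$. Along a gradient step with step size $1/L$, the gradient norm at most doubles, by Lemma~\ref{lem:nagumo}. So the step decreases $F$ by at least $\eps^2/(2L)$.

\textbf{Case $h(x)\le\tau/2$.} Follow the unit-speed negative gradient flow $x(s)$ from $x$, which is defined while $h<R$. There is a first time $t\le(R-\tau)/\theta$ with $h(x(t))=\tau+\theta t$. Otherwise, $F$ would decrease by at least $\theta^{-1}\int_\tau^RG>\Delta$. Since $h$ is $1$-Lipschitz, $t\ge\tau/2$.

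Put $I=\int_\tau^{\tau+\theta t}G$. Before time $t$ the slope is at least $G(\tau+\theta s)$, so $F(x(t))\le F(x)-I/\theta$. At distance $s\le\theta t$ from $x(t)$, the slope is at most $G(\tau+\theta t-s)$. Hence every $y$ within distance $\theta t$ of $x(t)$ satisfies
\[
F(y)\le F(x(t))+I\le F(x)-(1/\theta-1)\int_\tau^{\tau+\theta\tau/2}G~.
\]
It remains to find such a $y$. By Rogers~\cite{rogers63}, for fixed $\beta>1$ a ball of radius $\beta$ in $\R^d$ is covered by $(\beta+o(1))^d$ unit balls. Fix $\iota>0$ and let $t_j=(1+\iota)^j\tau/2$. For each $j\ge1$ with $t_{j-1}\le R/\theta$, cover the ball of radius $t_j$ around $x$ by balls of radius $\theta t_{j-1}$. Query all the centers and move to the best one. For the index with $t_{j-1}\le t\le t_j$, some center is within $\theta t$ of $x(t)$.

The number of rounds is bounded independently of $d$, and each costs $((1+\iota)/\theta+o(1))^d$ calls. Let $\iota\to0$ and $\theta\to\Delta_*/\Delta$.
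\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg} and of the Upper Bound in Theorem~\ref{thm:minimax}}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By~\eqref{eq:mean} and Markov's inequality, each mean is within $r_n/3$ of the gradient with probability at least $7/8$. By Hoeffding's inequality, more than half of the $k$ means are that close, except with probability $e^{-k/4}$. In that case, the ball defining the median has radius at most $2r_n/3$ and contains one of them, so $\|m-\nabla F(x)\|_*\le r_n$. With probability at least $1-\delta$, this holds for the first $T$ medians. If $\sigma=0$, it holds surely with $k=1$. We work on this event. Any point returned is then $\eps$-stationary.

Suppose a step is taken, and write $\mu=\|m\|_*$ and $g=\|\nabla F(x)\|_*$. We have $r_n\le\mu/5$ and $\mu+r_n>\eps$, so $\mu\ge\eps/2$. The condition on $T$ gives $\gamma\le2^{-q-4}\Delta/\N(\Delta)$. By induction, Lemma~\ref{lem:descent} applies, and $F$ decreases by at least $\gamma B(\mu)/2$. If $n>1$, no step was taken at $n/2$, so $4\mu/5\le g<6r_{n/2}$. In all cases, therefore, $n\le C_1B(\mu)$. The calls made at $x$ number at most $2kn\le2kC_1B(\mu)$. So all completed steps together use at most $4kC_1\Delta/\gamma$ calls.

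At any point, the doubling ends once $r_n\le\eps/6$, whatever the estimates are. The current point thus uses at most $2kC_1B(\eps)$ calls. By Lemma~\ref{lem:nagumo} and $\psi(\eps)\le\Delta$, we have $B(\eps)\le2\N(\Delta)\le\Delta/(2\gamma)$. The total never exceeds $5kC_1\Delta/\gamma=T$. A $(T+1)$-th median would violate this bound, so the algorithm returns.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
Assume $\N(\Delta)<\infty$, and let $\gamma=2^{-q-4}\Delta/\N(\Delta)$. At the current point $x$, run rounds $n=1,2,4,\dots$ In round $n$, let $m$ be the mean of $n$ fresh estimates and $\mu=\|m\|$. If $m\ne0$, query $x^+$. If $F(x^+)\le F(x)-\gamma B(\mu)/2$, accept $x^+$ and start again from there.

Suppose $g=\|\nabla F(x)\|>\eps$. Let $e_n=16\sigma n^{-1/q}$, and call round $n$ \emph{good} if $\|m-\nabla F(x)\|\le e_n$. Given the past, this has probability at least $7/8$. Let $n_*$ be the first round with $e_n\le g/6$. By Lemma~\ref{lem:descent}, a good round $n\ge n_*$ is accepted. A good round with $1<n\le n_*$ has $\mu\le g+e_n\le7e_{n/2}$. So every accepted good round $n\le n_*$ has $n\le C_1B(\mu)$, and gains at least $\gamma n/(2C_1)$.

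Let $P_n$ be the probability of reaching round $n$, and let $Z=\sum_{n\le n_*}nP_n$, with sums over powers of two. For $n\ge n_*$ we have $P_{2n}\le P_n/8$. The expected number of calls until acceptance is thus at most $2\sum_nnP_n\le3Z$. Round $n<n_*$ is reached, good and accepted with probability at least $\frac78P_n-P_{2n}$. For round $n_*$, this probability is at least $\frac78P_{n_*}$. The expected gain is therefore at least
\[
\frac\gamma{2C_1}\Big(\frac78Z-\frac12Z\Big)=\frac{3\gamma Z}{16C_1}~.
\]
So the expected cost at $x$ is at most $16C_1/\gamma$ times the expected gain. The gains are nonnegative and sum to at most $\Delta$. The expected number of calls until an $\eps$-stationary point is queried is then at most $1+16C_1\Delta/\gamma=O(\N(\Delta))$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:old}}

Here $\psi(s)=\frac12\log(1+s^2)$ and $\N(\Delta)=2\Delta$, so the first claim follows from Theorem~\ref{thm:alg}. Let $G=e^{\Delta/2}$, $T=\lfloor e^{\Delta/3}\rfloor$, $u=(1,1)/\sqrt2$ and $u^\perp=(1,-1)/\sqrt2$.

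When fed the constant gradient $-gu$, each listed method moves along $u$ with some step lengths $d_t(g)>0$. For the first four methods, $d_t(g)$ is independent of $t$ and nondecreasing in $g$. Generalized SignSGD moves each coordinate by $-\eta m_t/\sqrt{v_t}$, where
\[
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)m_t^2,\qquad m_0=v_0=0~.
\]
Its step lengths do not depend on $g$. As $|m_t|$ is nondecreasing, $(1-\beta_2)m_t^2\le v_t\le(1-\beta_2)tm_t^2$, so $d_1/\sqrt t\le d_t\le d_1$. In every case,
\begin{equation}\label{eq:mono}
\max_{t\le T}d_t(2)\le\sqrt T\,\min_{t\le T}d_t(G)~.
\end{equation}
Let $r=K/G$ for a large universal constant $K$.

\textbf{Case $\min_{t\le T}d_t(G)\ge2r$.} The open discs of radius $r$ around the first $T+1$ iterates for the gradient $-Gu$ are disjoint. Let $\Theta$ be the identity outside these discs. Inside each disc, let it rotate the concentric circle of radius $s$ by the angle $\frac\pi2S(2-2s/r)$. Orient the rotation so that $(D\Theta)^\top u^\perp=-u$ at the center. Then $\|(D\Theta)^{-1}\|=O(1)$ and $\|D^2\Theta\|=O(1/r)$. With a $(G,\ell)$-ramp $\Lambda$, set
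\[
F(x)=\Lambda(\langle u^\perp,\Theta(x)\rangle+r)~.
\]
Outside the discs, $F$ is $\ell$-smooth by construction. Inside them, $\Lambda$ is linear, so $\|\nabla F\|=\Omega(G)$ and $\|\nabla^2F\|=O(G^2/K)$. Thus $F$ is $\ell$-smooth for large $K$. Its gap is at most $\psi(G)+1+K\le\Delta$. The method sees the gradient $-Gu$ at all $T+1$ iterates, so none is $1$-stationary.

\textbf{Case $\min_{t\le T}d_t(G)<2r$.} With a $(2,\ell)$-ramp $\Lambda$, let $F(x)=\Lambda(\Delta/4-\langle u,x\rangle)$. Its gap is at most $\Delta/2+1\le\Delta$, and its gradient is $-2u$ wherever $\langle u,x\rangle\le\Delta/4$. By~\eqref{eq:mono}, the first $T$ steps travel at most $2rT^{3/2}\le2K\le\Delta/4$. Again, no iterate is $1$-stationary. \qed

\end{document}
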